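# Uniform Gaussian approximation of log-concave conditional laws: the sharp range of dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y\in\mathbb R^n$ have log-concave conditional laws given $X\in\mathbb R^m$, with covariances of effective rank at least $r$. We bound the distance from Gaussianity of one random $k$-dimensional projection of these laws, uniformly in the value of $X$. This value ranges over a ball if the laws depend on it in a Lipschitz manner, or over an explicit set of high probability if $(X,Y)$ is jointly log-concave. For $s\ge r^{1/10}$, outside a set of subspaces of measure $e^{-s}$, the total variation error is $O(k^{3/2}/r+\sqrt{kp}/r+(p/r)^{3/2})$, where $p=s+m\ell$ and $\ell$ is logarithmic in the parameters. When $r\ge n/2$ and the parameters are polynomial in $n$, the uniform error vanishes for all such models if and only if $k=o(n^{2/3})$ and $m=o(n/\log n)$.

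*Keywords:* Gaussian approximations; Conditional laws; Log-concave distributions; Random projections; Stochastic localization

## 1. Introduction

Ensemble methods in data assimilation replace a conditional law by the Gaussian with the same mean and covariance. Borkar, Dwivedi and Sahasrabudhe [1] proposed to explain their success by the central limit theorem for convex sets. Their main result, Theorem 3.5, concerns log-concave laws on $\mathbb R^n$ that depend in a Lipschitz manner on an observation in $\mathbb R^m$. After a random projection to dimension $k\le c\varepsilon^2\log n/\log\log n$, conditional expectations are close to Gaussian integrals. One subspace serves for all observations in a ball, provided that $m$ is at most of order $n^{0.99}$. The error contains an unspecified factor $\lambda$ that accounts for anisotropy.

We determine how large $k$ and $m$ can be in such a statement. We also make the role of the covariance explicit, and show that joint log-concavity can replace the Lipschitz hypothesis.

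Uniformity in the observation depends on how rare the bad subspaces are for a single law. For isotropic laws, Klartag [2] bounds their measure by $e^{-cn^{0.99}}$ in the above range of $k$. Klartag [3] and Eldan and Klartag [4] allow $k\le n^{c}$, with exceptional measure $\exp(-n^{c'})$, $c'<1$. For $k=1$, following Bobkov, Chistyakov and Götze [5], the optimal *average* rate $1/n$ was recently found by Hu [6] in Wasserstein distance and by Klartag [7] in Kolmogorov distance. Reeves [8] bounds the average relative entropy of noisy projections. Leeb [9] and Steinberger and Leeb [10] study conditional moments given a random projection. Our key estimate, Theorem 3.4, implies that for an isotropic log-concave law and $k\le c(\varepsilon n)^{2/3}$, the subspaces with error above a fixed $\varepsilon$ have measure at most $\exp(-c\varepsilon^{2/3}n)$ when $n$ is large.

We use Eldan's stochastic localization [11], in the affine invariant form also used in [12]. The deep input is Letwin's variance inequality [13], which extends work of Chen and Klartag [14]; see also [15]. Localization has been applied to central limit theorems in [16,17]. Here we replace the localized measure by its Gaussian fit, in the spirit of Lindeberg's method. The error is then bounded by norms of polynomials in the projection matrix, whose high moments can be estimated. The covering argument over observations follows [1].

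Section 2 contains the estimates on localization. Section 3 treats a single law. The main theorem is proved in Section 4, and its optimality in Section 5.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{S_q}$ is the Schatten norm. The constants $c,C$ are positive and universal unless subscripted by a parameter, and $a\lesssim b$ means $a\le Cb$.

### 1.1. Outline of the problem

For a law $\nu$ with covariance $\Sigma\ne0$, let $\gamma(\nu)$ be the Gaussian with the same mean and covariance, and put
$$\Delta(\nu)=d_{TV}(\nu,\gamma(\nu)),\qquad r(\nu)=\operatorname{tr}\Sigma/\|\Sigma\|.$$
We call $r(\nu)$ the effective rank. The quantity $\Delta\in[0,1]$ is invariant under invertible affine maps and does not increase under any affine map. Let $E$ have the uniform law $\sigma_{n,k}$ on the $k$-dimensional subspaces of $\mathbb R^n$, and let $P_E$ be the orthogonal projection onto $E$.

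Write $\Psi_x$ for the law of $Y$ given $X=x$, and $\Sigma_x$ for its covariance. Our $X,m,k,n$ are the $\check X,k_1,k_2,n_2$ of [1]. Let $\mathcal X\subset\mathbb R^m$ be a set of observations. We assume

**(H1)** for every $x\in\mathcal X$, the law $\Psi_x$ is log-concave and $r(\Psi_x)\ge r\ge2$,

and *one* of the following two conditions.

**(H2)** $\mathcal X$ lies in a ball of radius $C_0$, and for $x,x'\in\mathcal X$ we have $W_1(\Psi_x,\Psi_{x'})\le L|x-x'|$ and $\operatorname{tr}\Sigma_x\ge n\sigma^2>0$. In this case put $\ell=\log\big(r(1+LC_0/\sigma)\big)$.

**(H3)** $(X,Y)$ has a log-concave density, whose normalized sections are the $\Psi_x$, and $\mathcal X\subset\mathcal X_\eta$ for some $\eta\in(0,1/2]$. In this case put $\ell=\log(r/\eta)$.

Here $W_1$ is the Wasserstein-1 metric. To define $\mathcal X_\eta$, let $f$ be the density of $X$ and set
$$R=2m+2\log(2/\eta),\qquad \mathcal C=\{f\ge e^{-R}\sup f\},\qquad s_0=\frac{\eta}{2(m+R)}.$$
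With $x_0$ the centroid of $\mathcal C$, put $\mathcal X_\eta=x_0+(1-s_0)(\mathcal C-x_0)$. We shall see that $\mathbb P(X\in\mathcal X_\eta)\ge1-\eta$.

Our aim is to bound $\sup_{x\in\mathcal X}\Delta(P_E\Psi_x)$ in terms of
$$\varepsilon(k,p,r)=\frac{k^{3/2}}r+\frac{\sqrt{kp}}r+\Big(\frac pr\Big)^{3/2}.$$
Some dependence on the covariance is unavoidable. If one non-Gaussian coordinate carries nearly all the variance, most one-dimensional projections stay far from Gaussian. The effective rank takes the place of the factor $\lambda$ of [1].

## 2. Stochastic localization

By a tensor we mean a family $S=(S_l)_{l\le n}$ of symmetric $n\times n$ matrices, with entries $S_{lij}$. For a vector $u$ and a symmetric matrix $M$, write
$$S(u,M)=\sum_lu_l\langle S_l,M\rangle,\qquad \operatorname{tr}S=(\operatorname{tr}S_l)_{l\le n}.$$
Separating one index from the other two gives an $n\times n^2$ matrix, called a flattening. Let $\beta(S)$ be the largest operator norm of a flattening.

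**Theorem 2.1** ([13, Theorem 1.2]). *If $\xi$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle M\xi,\xi\rangle\le8|M|^2$.*

By the Cauchy–Schwarz inequality, it follows that $\beta(\mathbb E\,\xi^{\otimes3})^2\le8$.

In this section $\mu$ has a compactly supported log-concave density and covariance $\Sigma$, with $\|\Sigma\|=1$ and $r=\operatorname{tr}\Sigma\ge2$. Eldan's process [11,12] is
$$\mu_t(dy)\propto e^{\langle\theta_t,y\rangle-\langle Q_ty,y\rangle/2}\mu(dy),\qquad d\theta_t=A_t^{-1}a_t\,dt+A_t^{-1/2}dW_t,\quad dQ_t=A_t^{-1}dt,$$
started from $\theta_0=0$, $Q_0=0$. Here $W$ is a Brownian motion, and $a_t,A_t$ are the mean and covariance of $\mu_t$. Let $H_t$ be the third moment tensor of $A_t^{-1/2}(y-a_t)$ under $\mu_t$. Omitting $t$ where convenient, define
$$B_t=e^tA_t,\qquad K_l=B^{1/2}H_lB^{1/2},\qquad T=(B^{1/2})^{\otimes3}H.$$
The standard properties of the process are that $\int h\,d\mu_t$ is a martingale for bounded $h$, and that
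$$da=A^{1/2}dW,\qquad dB=\sum_lK_l\,dW_l.\tag{1}$$
There is no explosion, since $A_t$ is bounded and $\log\det B_t$ has bounded Itô coefficients. In particular, $B_t$ is a martingale with mean $\Sigma$.

Put $\Lambda_t=D_t=B_t$ for $t<1$, and
$$\Lambda_t=e^tQ_t^{-1},\qquad D_t=\Lambda_t-B_t\qquad\text{for }t\ge1.$$
The next lemma shows that $D_t$ controls the third moments and decays exponentially.

**Lemma 2.2.** *We have $B_t\preceq\Lambda_t$, $0\preceq D_t\preceq\Lambda_t$, and*
$$T(u,M)^2\le8\langle Du,u\rangle\operatorname{tr}(M\Lambda M\Lambda).\tag{2}$$
*For every integer $q\ge1$ and every $t\ge0$,*
$$\mathbb E\operatorname{tr}\Lambda_t^q\le C_qr,\qquad \|\langle\Lambda_tu,u\rangle\|_{L^q}\le C_q\langle\Sigma u,u\rangle,\qquad \mathbb ED_t\preceq Ce^{-t}\Sigma.\tag{3}$$
*The martingale $B_t$ converges in $L^2$ to a limit $B_\infty$, with $B_\infty\preceq\Lambda_t$ for $t\ge1$. For a universal $C_1\ge1$, we have $\mathbb P(\operatorname{tr}B_\infty^2>C_1r)\lesssim1/r$.*

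**Proof.** For $t<1$, (2) follows from $\beta(H)^2\le8$. In an eigenbasis of $B$, with eigenvalues $b_i$, the drift of $\operatorname{tr}B^q$ is
$$\frac q2\sum_{d=1}^{q-1}\sum_{l,i,j}b_i^db_j^{q-d}H_{lij}^2\le4q^2\operatorname{tr}B^q,$$
by Young's inequality and the symmetry of $H$. Its martingale part has quadratic variation rate at most $8q^2\operatorname{tr}B^{2q}$. Similarly, the martingale $\langle Bu,u\rangle$ has quadratic variation rate at most $8\langle Bu,u\rangle^2$. Gronwall's inequality gives the first two bounds of (3) for $B_t$, $t\le1$.

For $q=2$, the supremum over $[0,1]$ of the absolute value of the martingale part has second moment $O(r)$, by Doob's inequality. Pathwise Gronwall and Chebyshev's inequality therefore give
$$\mathbb P\Big(\sup_{t\le1}\operatorname{tr}B_t^2>Cr\Big)\lesssim1/r.\tag{4}$$

Now let $t\ge1$. The Brascamp–Lieb inequality [18] says that the form
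$$\mathcal E(g_1,g_2)=\int\langle Q_t^{-1}\nabla g_1,\nabla g_2\rangle\,d\mu_t-\operatorname{Cov}_{\mu_t}(g_1,g_2)$$
is positive semidefinite. Take $g_1=\langle u,y\rangle$ and $g_2=\langle M(y-a),y-a\rangle$. Since $\nabla g_2$ has mean zero,
$$\mathcal E(g_1,g_1)=e^{-t}\langle Du,u\rangle,\quad \mathcal E(g_1,g_2)=-e^{-3t/2}T(u,M),\quad \mathcal E(g_2,g_2)\le4e^{-2t}\operatorname{tr}(M\Lambda MB).$$
Thus $B\preceq\Lambda$, and the Cauchy–Schwarz inequality for $\mathcal E$ gives (2). Moreover,
$$\frac{d\Lambda}{dt}=\Lambda-\Lambda B^{-1}\Lambda\preceq0,$$
so $\Lambda_t$ decreases on $[1,\infty)$.

Let $w_t$ be the probability measure $e^sds/(e^t-1)$ on $[0,t]$. Then $Q_t=(e^t-1)\int B_s^{-1}w_t(ds)$. Operator convexity of the inverse yields
$$\Lambda_t\preceq\frac{e^t}{e^t-1}\int B_s\,w_t(ds).$$
Taking expectations gives $\mathbb ED_t\preceq\Sigma/(e^t-1)$. Also, for $t'\ge t\ge1$,
$$B_{t'}\preceq\Lambda_t\preceq\Lambda_1\preceq2\int B_s\,w_1(ds).$$
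The remaining claims now follow from the bounds on $[0,1]$, Jensen's inequality and (4). □

For a nonnegative process $g$, write $\mathcal I[g]=\mathbb E\int_0^\infty g_t\,dt$. Fix $\alpha=1/100$.

**Lemma 2.3.** *Let $S\in\{T,K\}$, $0\le b\le2$ and $1/8\le d\le1$. Let $U,V,V'$ be deterministic $k\times n$ matrices with $|U|,|V|,|V'|\le1$. Then*
$$\mathcal I[|T|]\lesssim\sqrt r,\qquad \mathcal I[|K|^2]\lesssim r,\qquad \mathcal I[\beta(S)^b|S|^d]\lesssim r^{d/2+\alpha},\tag{5}$$
$$\mathcal I[|\operatorname{tr}T|]\lesssim r^{1/2+\alpha},\qquad \mathcal I[|\operatorname{tr}K|^2]\lesssim r^{1+\alpha},\tag{6}$$
$$\mathcal I[|U\operatorname{tr}T|]\lesssim\sqrt r,\qquad \mathcal I[|(U\otimes V\otimes V')T|]\lesssim1,\qquad \mathcal I\Big[\sum_l|UK_lV^{\mathsf T}|^2\Big]\lesssim1.\tag{7}$$

**Proof.** Both $\operatorname{tr}(\Lambda^qD)$ and $\operatorname{tr}D^{q+1}$ are at most $(\operatorname{tr}D\cdot\operatorname{tr}\Lambda^{2q+1})^{1/2}$. Hence (3) gives
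$$\mathbb E\operatorname{tr}(\Lambda_t^qD_t)+\mathbb E\operatorname{tr}D_t^{q+1}\le C_q\,re^{-t/2}.\tag{8}$$

Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$, and put $\hat T=(\Lambda^{-1/2})^{\otimes3}T$. By (2), $\sum_{j,l}\hat T_{ijl}^2\le8D_{ii}/\lambda_i$. Symmetry and the arithmetic–geometric mean inequality give
$$|T|^2\le\sum_{i,j,l}\lambda_i^3\hat T_{ijl}^2\le8\operatorname{tr}(\Lambda^2D).$$
So $\mathbb E|T_t|^2\lesssim re^{-t/2}$, which proves the first bound in (5).

By Itô's isometry, $\mathcal I[|K|^2]=\mathbb E|B_\infty-\Sigma|^2\lesssim r$. For $t\ge1$, since $B_t$ is the conditional expectation of $B_\infty$ and $0\preceq\Lambda_t-B_\infty\preceq\Lambda_t$,
$$\mathbb E\int_t^\infty|K|^2ds=\mathbb E|B_\infty-B_t|^2\le\mathbb E|\Lambda_t-B_\infty|^2\le\mathbb E\operatorname{tr}(\Lambda_tD_t)\lesssim re^{-t/2}.\tag{9}$$
Next, $\beta(S)^{2b}\lesssim1+\|\Lambda\|^6$, whose mean is $O(r^\alpha)$ by (3) with $q=600$. By Cauchy–Schwarz and Jensen, the interval $[j,j+1]$ contributes at most $Cr^\alpha(re^{-j/2})^{d/2}$ to the last integral in (5). Summing over $j$ completes (5).

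Taking $M=I$ in (2) gives $|\operatorname{tr}T|^2\le8\|D\|\operatorname{tr}\Lambda^2$. By (8), $\mathbb E\|D_t\|\lesssim(re^{-t/2})^{2\alpha}$, and the first bound in (6) follows. For the second, $|\operatorname{tr}K|^2\le8\operatorname{tr}B^2$, so times up to $t_0=2\log r$ contribute $O(r\log r)$. The argument of (9), applied to traces, bounds the remainder by
$$\mathbb E[\operatorname{tr}\Lambda_{t_0}\operatorname{tr}D_{t_0}]\le\big(\mathbb E\operatorname{tr}D_{t_0}\cdot\mathbb E(\operatorname{tr}\Lambda_{t_0})^3\big)^{1/2}\lesssim r^2e^{-t_0/2}=r.$$

Finally, summing (2) over the rows of $U,V,V'$ gives
$$|U\operatorname{tr}T|^2\le8\operatorname{tr}(UDU^{\mathsf T})\operatorname{tr}\Lambda^2,$$
$$|(U\otimes V\otimes V')T|^2\le8\operatorname{tr}(UDU^{\mathsf T})\operatorname{tr}(V\Lambda V^{\mathsf T})\operatorname{tr}(V'\Lambda V'^{\mathsf T}).$$
By (3) and Hölder's inequality, the square roots have means $O(\sqrt r\,e^{-t/2})$ and $O(e^{-t/2})$. The last integral in (7) equals
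$$\mathbb E|U(B_\infty-\Sigma)V^{\mathsf T}|^2\le\mathbb E\big[\operatorname{tr}(U\Lambda_1U^{\mathsf T})\operatorname{tr}(V\Lambda_1V^{\mathsf T})\big]\lesssim1.\qquad\square$$

## 3. Low dimensional projections of a single law

For $k\times n$ matrices $U,V$, let $S[U,V]$ be the $n\times k^2$ matrix whose $l$th row lists the entries of $US_lV^{\mathsf T}$.

**Proposition 3.1.** *Let $\mu$ be as in Section 2. Fix a $k\times n$ matrix $G$, and let*
$$\pi(G)=\mathbb P\big(\lambda_{\min}(GB_\infty G^{\mathsf T})<r/8\big).$$
*Then*
$$\Delta(G\mu)\lesssim\pi(G)+r^{-3/2}\,\mathcal I[|G^{\otimes3}T|]+r^{-2}\,\mathcal I\big[\|K[G,G]\|_{S_4}^2\big].\tag{10}$$

**Proof.** Let $\tau$ be the first time at which $\lambda_{\min}(GB_tG^{\mathsf T})\le r/16$. Since $\lambda_{\min}$ is concave, $(r/8-\lambda_{\min}(GB_tG^{\mathsf T}))_+$ is a bounded submartingale. Doob's inequality gives $\mathbb P(\tau<\infty)\le2\pi(G)$.

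Let $h:\mathbb R^k\to[0,1]$ be smooth with compact support. Put $\psi(z,V)=\mathbb Eh(z+V^{1/2}N)$, where $N$ is standard Gaussian, and $\Phi_t=\psi(Ga_t,GA_tG^{\mathsf T})$. Then $\Phi_0=\int h\,d\gamma(G\mu)$. By optional stopping,
$$\Big|\mathbb E\Phi_{t\wedge\tau}-\int h(Gy)\,\mu(dy)\Big|\le\mathbb P(\tau<\infty)+2\operatorname{Lip}(h)\|G\|\sqrt{re^{-t}}.\tag{11}$$
Indeed, both $\Phi_t$ and $\int h(Gy)\mu_t(dy)$ are within $\operatorname{Lip}(h)\|G\|(\operatorname{tr}A_t)^{1/2}$ of $h(Ga_t)$.

The heat equation reads $\partial_V\psi=\frac12\nabla_z^2\psi$. By (1), $dA=e^{-t}\sum_lK_l\,dW_l-A\,dt$. In Itô's formula for $\Phi$, the term coming from $-A\,dt$ cancels the term coming from the quadratic variation of $a$. The remaining drift is
$$\frac12e^{-3t/2}\big\langle G^{\otimes3}T,\nabla_z^3\psi\big\rangle+\frac18e^{-2t}\Big\langle\sum_l(GK_lG^{\mathsf T})^{\otimes2},\nabla_z^4\psi\Big\rangle.\tag{12}$$

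Gaussian integration by parts and the orthogonality of Hermite polynomials give
$$|\nabla_z^j\psi(z,V)|\le\sqrt{j!}\,\lambda_{\min}(V)^{-j/2}.$$
Before time $\tau$ we have $\lambda_{\min}(GA_tG^{\mathsf T})\ge e^{-t}r/16$. Also,
$$\Big|\sum_l(GK_lG^{\mathsf T})^{\otimes2}\Big|=|K[G,G]^{\mathsf T}K[G,G]|=\|K[G,G]\|_{S_4}^2.$$
Since $\Phi$ is bounded, we may integrate (12) and take expectations. This bounds $|\mathbb E\Phi_{t\wedge\tau}-\Phi_0|$ by a constant times the last two terms of (10). Let $t\to\infty$ in (11) and take the supremum over $h$. □

From now on $G$ has independent standard Gaussian entries and is independent of $W$. We need two standard facts.

**(F1)** *Noncommutative Khintchine inequality* [19, §9.8]. For independent standard Gaussians $g_i$, matrices $\Gamma_i$ and $q\ge2$,
$$\Big(\mathbb E\Big\|\sum_ig_i\Gamma_i\Big\|_{S_q}^q\Big)^{1/q}\le C_q\big(\|\Gamma_{\rm col}\|_{S_q}+\|\Gamma_{\rm row}\|_{S_q}\big),$$
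where $\Gamma_{\rm col}$ and $\Gamma_{\rm row}$ are the block column and block row formed by the $\Gamma_i$. The idea of iterating this inequality goes back to Haagerup and Pisier; see [20].

**(F2)** If $F$ is a polynomial of degree at most three with values in a normed space, then for $p\ge2$,
$$(\mathbb E\|F(G)\|^p)^{1/p}\lesssim\sum_{j=0}^3p^{j/2}\,\mathbb E\|F^{(j)}(G)\|.$$
The derivatives carry their norms as multilinear maps on $(\mathbb R^{k\times n},|\cdot|)$. This follows, as in [21], by applying the Gaussian inequality $\|g-\mathbb Eg\|_{L^p}\lesssim\sqrt p\,\||\nabla g|\|_{L^p}$ successively to $g=\|F\|,\|F'\|,\|F''\|$.

**Lemma 3.2.** *Let $S$ be a deterministic tensor, $\beta=\beta(S)$, and $S^\circ=S[G,G]-\operatorname{tr}S\otimes I_k$. Then*
$$(\mathbb E\|S^\circ\|_{S_4}^4)^{1/4}\lesssim\sqrt k\,|S|+k\beta^{1/2}|S|^{1/2},\tag{13}$$
$$\Big(\mathbb E\sup_{|U|\le1}|S[U,G]|^2\Big)^{1/2}\lesssim\sqrt k\,\beta^{7/8}|S|^{1/8}.\tag{14}$$
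*If $S$ is symmetric in all three indices, then*
$$\mathbb E|G^{\otimes3}S|\lesssim k^{3/2}|S|+k|\operatorname{tr}S|.\tag{15}$$

**Proof.** Every flattening $\bar S$ satisfies $\|\bar S\|_{S_q}\le\beta^{1-2/q}|S|^{2/q}$.

Let $G'$ be an independent copy of $G$ and $G_\pm=(G\pm G')/\sqrt2$. Then $S^\circ$ is the conditional mean, given $G$, of
$$S[G,G]-S[G',G']=S[G_+,G_-]+S[G_-,G_+].$$
It therefore suffices to prove (13) for $S[G,G']$, whose entry in row $l$ and column $(a,b)$ is $\sum_{i,j}S_{lij}G_{ai}G'_{bj}$.

Applying (F1) twice gives four matrices with entries $\delta_{aa'}\delta_{bb'}S_{lij}$. In them, each of the index pairs $(a',i)$ and $(b',j)$ is appended either to the row index or to the column index. If both go to the rows, the $S_4$ norm is $\sqrt k|S|$. If both go to the columns, it is $k\|\bar S\|_{S_4}$ for a flattening $\bar S$. In the two mixed cases it is $k^{3/4}\|\bar S\|_{S_4}$ for a flattening $\bar S$. This proves (13).

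The supremum in (14) is at most $\|\Gamma\|^2$, where $\Gamma$ has entry $\sum_jS_{lij}G_{bj}$ in row $(l,b)$ and column $i$. The two block matrices in (F1) have norms $\sqrt k\|\bar S\|_{S_q}$ and $k^{1/q}\|\bar S\|_{S_q}$, for suitable flattenings. Take $q=16$.

An entry of $G^{\otimes3}S$ with distinct indices has second moment $|S|^2$. By Wick's formula, each of the at most $3k^2$ other entries has second moment $O(|S|^2+|\operatorname{tr}S|^2)$. This proves (15). □

**Lemma 3.3.** *Let $B\succeq0$ be deterministic, with $\operatorname{tr}B\ge r/2$ and $\operatorname{tr}B^2\le C_1r$. If $r\ge C$ and $k\le r^{2/3}$, then $\mathbb P(\lambda_{\min}(GBG^{\mathsf T})<r/8)\le e^{-cr}$.*

**Proof.** Obtain $B'\preceq B$ by truncating the eigenvalues at $C_1$. Since $(b-C_1)_+\le b^2/(4C_1)$, we have $\operatorname{tr}B'\ge r/4$. For a fixed unit vector $v$, Bernstein's inequality gives $|\langle GB'G^{\mathsf T}v,v\rangle-\operatorname{tr}B'|\le r/16$ with probability at least $1-2e^{-cr}$. A union bound over a $1/4$-net of at most $9^k$ points gives $\|GB'G^{\mathsf T}-(\operatorname{tr}B')I_k\|\le r/8$ with the required probability. □

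**Theorem 3.4.** *Let $\mu$ be log-concave on $\mathbb R^n$ with $r(\mu)\ge r\ge2$. For $1\le k\le n$ and $p\ge r^{1/10}$,*
$$\sigma_{n,k}\{E:\Delta(P_E\mu)>C\varepsilon(k,p,r)\}\le e^{-p}.$$

**Proof.** The row space $E$ of $G$ is uniform, and $\Delta(P_E\mu)=\Delta(G\mu)$. We show that, for all $p\ge2$,
$$\|\Delta(G\mu)\|_{L^p}\lesssim\varepsilon(k,p,r)+kr^{\alpha-1}.\tag{16}$$
The theorem then follows from Markov's inequality, because $k^{3/2}+\sqrt{kp}\ge2kp^{1/4}\ge kr^\alpha$ when $p\ge r^{1/10}$. (If $p<2$, then $r$ is bounded and the theorem is trivial.)

The right side of (16) decreases in $r$, so we take $r=r(\mu)$. Since $\Delta\le1$, we may assume that $r\ge C$, $k\le r^{2/3}$ and $p\le r$. Restricting to the affine hull of the support, we may assume that $\mu$ has a density. Its normalized restrictions to large balls converge to it in total variation and in the first two moments. By Fatou's lemma and scaling, we may thus assume the setting of Section 2. We estimate the three terms of (10).

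*First term.* By (6), $\operatorname{Var}(\operatorname{tr}B_\infty)\lesssim r^{1+\alpha}$. Together with Lemma 2.2, this shows that $B_\infty$ satisfies the hypotheses of Lemma 3.3 outside an event of probability $O(r^{\alpha-1})$. Hence $\pi(G)$ is at most $Cr^{\alpha-1}$ plus a $[0,1]$-valued function of $G$ with mean at most $e^{-cr}$. Consequently,
$$\|\pi(G)\|_{L^p}\lesssim r^{\alpha-1}+e^{-cr/p}\lesssim r^{\alpha-1}+(p/r)^{3/2}.$$

*Second term.* Apply (F2) to $F(G)=G^{\otimes3}T$, with the norm $\mathcal I[|\cdot|]$. Up to permutations of indices, its derivatives are sums of at most six terms of the forms $(U\otimes G\otimes G)T$, $(U\otimes V\otimes G)T$ and $(U\otimes V\otimes V')T$. For $|U|,|V|\le1$,
$$|(U\otimes G\otimes G)T|\le\sqrt k\,|U\operatorname{tr}T|+\|T^\circ\|_{S_4},\qquad |(U\otimes V\otimes G)T|\le|T[V,G]|.$$
We apply Lemma 3.2 conditionally on $W$ and integrate using Lemma 2.3. The suprema over directions lie outside $\mathcal I$, so (7) applies. We obtain
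$$\mathbb E\|F\|\lesssim k^{3/2}r^{1/2}+kr^{1/2+\alpha},\qquad \mathbb E\|F'\|\lesssim\sqrt{kr}+kr^{1/4+\alpha},$$
$$\mathbb E\|F''\|\lesssim\sqrt k\,r^{1/16+\alpha},\qquad \|F'''\|\lesssim1.$$
Put $v=k^{1/2}r^{1/6}$. Then
$$\sqrt p\,kr^{1/4+\alpha}+p\sqrt k\,r^{1/16+\alpha}\le\sqrt p\,v^2+pv\le v^3+p^{3/2}.$$
So the $L^p$ norm of the second term of (10) is bounded as in (16).

*Third term.* Apply (F2), with exponent $2p$, to $F(G)=K[G,G]$ with the norm $\mathcal I[\|\cdot\|_{S_4}^2]^{1/2}$. The matrix $\operatorname{tr}K\otimes I_k$ has rank one and norm $\sqrt k|\operatorname{tr}K|$. For the derivatives we use $\|\cdot\|_{S_4}\le|\cdot|$. Lemmas 2.3 and 3.2 give
$$\mathbb E\|F\|^2\lesssim kr^{1+\alpha}+k^2r^{1/2+\alpha},\qquad \mathbb E\|F'\|^2\lesssim kr^{1/8+\alpha},\qquad \|F''\|\lesssim1.$$
The $L^p$ norm of the third term is therefore at most a constant times
$$kr^{\alpha-1}+k^2r^{\alpha-3/2}+pk\,r^{\alpha-15/8}+(p/r)^2.$$
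Since $k\le r^{2/3}$ and $p\le r$, the last three summands are at most $k^{3/2}/r$, $\sqrt{kp}/r$ and $(p/r)^{3/2}$, respectively. This proves (16). □

## 4. Conditional laws

We first record that $\Delta$ is continuous on log-concave laws. We use the following result of E. and M. Meckes [22, Proposition 1]: isotropic log-concave laws on $\mathbb R^k$ satisfy $d_{TV}\lesssim\sqrt{k\,d_{BL}}$. Here $d_{BL}\le W_1$ is the bounded Lipschitz distance.

**Lemma 4.1.** *Let $Z\sim\nu$ and $Z'\sim\nu'$ be log-concave in $\mathbb R^k$, with $Z$ isotropic and $\mathbb P(|Z-Z'|>\delta)\le\delta$. Then $|\Delta(\nu)-\Delta(\nu')|\lesssim k\delta^{1/8}$.*

**Proof.** We may assume that $\delta$ is small. For a unit vector $u$ we have $\mathbb P(|\langle u,Z'\rangle|\le11)\ge0.9$, so Borell's lemma gives $\|\langle u,Z'\rangle\|_{L^4}\lesssim1$. By Hölder's inequality, $\|\langle u,Z-Z'\rangle\|_{L^2}\lesssim\delta^{1/4}$. Hence $|\mathbb EZ'|+\|\operatorname{Cov}Z'-I\|\lesssim\delta^{1/4}$.

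The law $\nu''$ of $(\operatorname{Cov}Z')^{-1/2}(Z'-\mathbb EZ')$ is isotropic and satisfies $W_1(\nu,\nu'')\lesssim\sqrt k\,\delta^{1/4}$. Therefore
$$|\Delta(\nu)-\Delta(\nu')|\le d_{TV}(\nu,\nu'')\lesssim k^{3/4}\delta^{1/8}.\qquad\square$$

By affine invariance, the conclusion also holds for any two log-concave densities at total variation distance at most $\delta$. The next lemma shows that joint log-concavity supplies the continuity in $x$ needed for a covering argument.

**Lemma 4.2.** *Assume (H3). Then $\mathbb P(X\in\mathcal X_\eta)\ge1-\eta$. For $0<\delta<1$, there is a set $\mathcal N\subset\mathcal X$ of at most $(6m/(\delta s_0))^m$ points with the following property. For each $x\in\mathcal X$ there is $x'\in\mathcal N$ such that, for every $k$-dimensional subspace $E$,*
$$|\Delta(P_E\Psi_x)-\Delta(P_E\Psi_{x'})|\lesssim k\big(\delta(2R+4k)\big)^{1/8}.$$

**Proof.** Take $x_0=0$. Integrating $\sqrt{f(x)f(x_1)}\le f((x+x_1)/2)$ in $x$ gives $\int\sqrt{f\sup f}\le2^m$. So $\mathbb P(X\notin\mathcal C)\le2^me^{-R/2}\le\eta/2$. Since $0\in\mathcal C$, we also have $f((1-s_0)x)\ge e^{-s_0R}f(x)$. Hence
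$$\mathbb P(X\in\mathcal X_\eta)\ge(1-s_0)^me^{-s_0R}(1-\eta/2)\ge1-\eta.$$

Let $\mathcal C_0=\mathcal C\cap(-\mathcal C)$. As $\mathcal C$ has centroid zero, Minkowski's centroid inequality gives $\mathcal C\subset2m\mathcal C_0$. Choose a maximal set $\mathcal N\subset\mathcal X$ whose nonzero differences lie outside $\delta s_0\mathcal C_0$. Comparing volumes gives the bound on its size.

It remains to compare $x,x'\in\mathcal X$ with $x'-x\in\delta s_0\mathcal C_0$. By symmetry, assume that $f(x)\ge f(x')$. The point $x''=x+(x'-x)/\delta$ lies in $\mathcal C$, and $x'=(1-\delta)x+\delta x''$.

Fix $E$, and let $F(x,z)$ be the density of $(X,P_EY)$, which is log-concave by Prékopa's theorem. Put $F^*=\sup F$ and $g=\sup_zF(x'',z)$. For any $(x_1,z_1)$,
$$f\Big(\frac{x''+x_1}2\Big)\ge2^{-k}\int\sqrt{F(x'',z)F(x_1,z_1)}\,dz\ge2^{-k}f(x'')\sqrt{F(x_1,z_1)/g}.$$
Since $x''\in\mathcal C$, it follows that $g\ge4^{-k}e^{-2R}F^*$. We can thus choose $z''$ with $F(x'',z'')\ge e^{-(2R+3k)}F^*$. Log-concavity now gives, for all $z$,
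$$F\big(x',(1-\delta)z+\delta z''\big)\ge e^{-\delta(2R+3k)}F(x,z).$$
So $P_E\Psi_{x'}$ dominates $(1-\delta)^ke^{-\delta(2R+3k)}$ times the image of $P_E\Psi_x$ under $z\mapsto(1-\delta)z+\delta z''$. Its total variation distance from that image is therefore at most $\delta(2R+4k)$. Lemma 4.1 and affine invariance finish the proof. □

We can now prove the main result.

**Theorem 4.3.** *Assume (H1), and either (H2) or (H3). Let $1\le k\le n$ and $s\ge r^{1/10}$. For all $E$ outside a set of $\sigma_{n,k}$-measure at most $e^{-s}$,*
$$\sup_{x\in\mathcal X}\Delta(P_E\Psi_x)\le\varepsilon_*:=C\left[\frac{k^{3/2}}r+\frac{\sqrt{k(m\ell+s)}}r+\Big(\frac{m\ell+s}r\Big)^{3/2}\right].\tag{17}$$
*For such $E$, write $\phi_x=\gamma(P_E\Psi_x)$. Then, for every $x\in\mathcal X$ and every vector-valued $h$ that is square integrable under both laws,*
$$\Big|\mathbb E[h(P_EY)\mid X=x]-\int h\,d\phi_x\Big|\le\sqrt{\varepsilon_*}\,\big(\|h\|_{L^2(P_E\Psi_x)}+\|h\|_{L^2(\phi_x)}\big).\tag{18}$$
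*If instead $|h|\mathbf 1\{|h|>K_2\}$ has integral at most $\eta_4$ under both laws, the left side of (18) is at most $2K_2\varepsilon_*+2\eta_4$. The function $h$ may depend on $E$ and $x$.*

**Proof.** We may assume that $r\ge C$, $k\le r^{2/3}$ and $m\ell+s\le cr$, since otherwise (17) is trivial. We construct a deterministic set $\mathcal N\subset\mathcal X$ with $\log\#\mathcal N\lesssim m\ell$ such that
$$\sup_{x\in\mathcal X}\Delta(P_E\Psi_x)\le\max_{x\in\mathcal N}\Delta(P_E\Psi_x)+C/r\tag{19}$$
outside a set of measure $2e^{-cr}\#\mathcal N$.

Under (H3), apply Lemma 4.2 with $\delta=r^{-16}/(2R+4k)$. Then (19) holds for every $E$.

Under (H2), let $\mathcal N$ be a maximal $(c\sigma r^{-32}/L)$-separated subset of $\mathcal X$, or a single point if $L=0$. Fix $x\in\mathcal N$. Apply Lemma 3.3 to $\Sigma_x/\|\Sigma_x\|$, with $r(\Psi_x)$ in place of $r$, and recall that $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$. With probability at least $1-2e^{-cr}$, every unit vector $v\in E$ then satisfies
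$$\langle\Sigma_xv,v\rangle\ge\frac{\operatorname{tr}\Sigma_x}{72n}\ge\frac{\sigma^2}{72}.$$
On this event, apply the affine map that makes $P_E\Psi_x$ isotropic. For $x'$ within the net distance of $x$, the images of $P_E\Psi_x$ and $P_E\Psi_{x'}$ are at $W_1$ distance at most $r^{-32}$. Markov's inequality and Lemma 4.1, with $\delta=r^{-16}$, give (19).

Now apply Theorem 3.4 at each point of $\mathcal N$, with $p=s+\log(3\#\mathcal N)\le cr$. The total exceptional measure is at most $(e^{-p}+2e^{-cr})\#\mathcal N\le e^{-s}$. This proves (17).

Finally, couple $Z\sim P_E\Psi_x$ and $Z'\sim\phi_x$ so that $\mathbb P(Z\ne Z')\le\varepsilon_*$. The difference of expectations is $\mathbb E[(h(Z)-h(Z'))\mathbf 1\{Z\ne Z'\}]$. Cauchy–Schwarz gives (18), and truncation at $K_2$ gives the last assertion. □

**Remark 1.** Taking $h$ to be the $l^1$ reconstruction map gives the quantity estimated in [1, Theorem 3.5]. The truncation hypothesis corresponds to assumption (A3) there.

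**Remark 2.** Suppose one only wants a statement for a random observation $X$ independent of $E$. Then (H1) alone suffices, and $m$ is unrestricted. Indeed, for $s\ge r^{1/10}$, Theorem 3.4 and Fubini's theorem give $\Delta(P_E\Psi_X)\lesssim\varepsilon(k,s,r)$ with probability at least $\mathbb P(X\in\mathcal X)-e^{-s}$. Theorem 4.3 also covers observations that depend on $E$ in an arbitrary way.

## 5. Optimality

**Theorem 5.1.** *Let $n\ge C$ and $1\le k\le n$.*

*(i) Let $\mu$ be the law of $n$ independent centered standard exponential variables. For each $a>1$, with probability at least $c$,*
$$\Delta(P_E\mu)\ge c_a\min\{1,k^{3/2}/n\}^a.$$

*(ii) Let $\sqrt n\le m\le n$. There are a pair $(X,Y)$ and a set $\mathcal X$ that satisfy (H1) with $r=n/2$, (H2) with $L=C_0=\sqrt m$ and $\sigma^2=1/2$, and (H3) for every $\eta\le1/2$, such that with probability at least $1-e^{-m}$,*
$$\sup_{x\in\mathcal X}\Delta(P_E\Psi_x)\ge c\min\Big\{1,\frac{m\log n}n\Big\}^{3/2}.$$

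**Proof.** (i) Write $P=P_E$ and let $Z\sim P\mu$. The third moment tensor $\kappa$ of $Z$ satisfies $|\kappa|^2=4\sum_{i,j}P_{ij}^3$. By convexity, $\sum_iP_{ii}^3\ge k^3/n^2$. The law of $P$ is unchanged when $P_{ij}$ is replaced by $\epsilon_i\epsilon_jP_{ij}$, with independent random signs $\epsilon_i$. Given $P$, the centered quadratic form $\sum_{i\ne j}\epsilon_i\epsilon_jP_{ij}^3$ is nonnegative with probability at least $c$, by hypercontractivity. Hence $|\kappa|\ge2k^{3/2}/n$ with probability at least $c$.

Let $g(z)=\langle\kappa,\mathrm{He}_3(z)\rangle/|\kappa|$, where $\mathrm{He}_3$ is the third Hermite tensor. Under the standard Gaussian, $g$ has mean $0$ and variance $6$. On the other hand, $\mathbb Eg(Z)=|\kappa|$ and $\mathbb E\nabla g(Z)=0$. The law $\mu$ satisfies the Poincaré inequality with constant $4$, and hence so does $Z$. Applying it twice gives
$$\operatorname{Var}g(Z)\le16\,\mathbb E|\nabla^2g(Z)|^2\lesssim1.$$
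For polynomials of degree at most three under log-concave laws, the $L^q$ norm is at most $C_q$ times the $L^2$ norm [23]. A maximal coupling and Hölder's inequality therefore give $|\kappa|\le C_a(1+|\kappa|)\Delta(P\mu)^{1/a}$. This proves (i).

(ii) *The model.* Put $J=\lceil m^{m/10}\rceil$. A volume argument gives $x_1,\dots,x_J$ on the sphere of radius $\sqrt m$ such that the $2J$ points $\pm x_j$ are $m^{1/3}$-separated. Let $\mathcal X=\{x_1,\dots,x_J\}$. For unit vectors $u_j\in\mathbb R^n$, to be chosen below, let $(X,Y)$ have density proportional to
$$e^{-|x|^2/2-|y|^2/2-w(x,y)},\qquad w(x,y)=\Big(\max_j|\langle x_j,x\rangle+\langle u_j,y\rangle|-m\Big)_+.$$
This density is even and log-concave. By the separation of the points,
$$w(x_j,y)=\langle u_j,y\rangle_+\quad\text{unless}\quad\max_i|\langle u_i,y\rangle|>m^{2/3}/2.\tag{20}$$
The exceptional set has standard Gaussian measure at most $2Je^{-m^{4/3}/8}\le e^{-m}$.

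*The hypotheses.* By the Brascamp–Lieb inequality, each $\Psi_x$ has Poincaré constant at most $1$, so $\Sigma_x\preceq I$. Since $|\nabla_yw|\le1$, integration by parts under $\Psi_x$ gives
$$n=\mathbb E\langle Y-\mathbb EY,\,Y+\nabla_yw\rangle\le\operatorname{tr}\Sigma_x+\sqrt n.$$
For a $1$-Lipschitz function $g$, we have $|\nabla_x\int g\,d\Psi_x|=|\operatorname{Cov}_{\Psi_x}(g,\nabla_xw)|\le\sqrt m$. This verifies (H1) and (H2).

For (H3), note that $x_0=0$ and $s_0\le1/10$. By (20), the Gaussian integral of $e^{-w(x_j,\cdot)}$ is at least $1/4$. Since $w\ge0$ and $w$ is $\sqrt m$-Lipschitz in $x$,
$$\frac{f(x_j/(1-s_0))}{\sup f}\ge\frac14\exp\Big(-\frac m{2(1-s_0)^2}-\frac{ms_0}{1-s_0}\Big)\ge\frac{e^{-m}}4\ge e^{-R}.$$
So $x_j\in\mathcal X_\eta$.

*The directions.* Put $t=c_2\min\{1,m\log n/n\}^{1/2}$, with $c_2\le1/2$. For a uniform unit vector $u$ and a fixed unit vector $\theta$, we have $\mathbb P(|\langle u,\theta\rangle|\ge t)\ge ce^{-Cnt^2}$. This is at least $m/J$ if $c_2$ is small, since $\log J\ge(m\log n)/20$. Choose the $u_j$ independently and uniformly. By Fubini's theorem, some realization has $\max_j|\langle u_j,\theta\rangle|\ge t$ for all $\theta$ outside a set of spherical measure $e^{-m}$. Fix that realization. A uniform unit vector in a uniform subspace is uniform on the sphere. So with probability at least $1-e^{-m}$, the subspace $E$ contains a unit vector $\theta$ for which some $\rho=\langle u_j,\theta\rangle$ has $|\rho|\ge t$.

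*The lower bound.* By (20), the law of $\langle\theta,Y\rangle$ under $\Psi_{x_j}$ is within $Ce^{-m}$, in total variation, of the law of
$$Z=\rho\xi+\sqrt{1-\rho^2}\,N.$$
Here $N$ is standard Gaussian, and $\xi$ is independent of $N$ with density proportional to $e^{-z^2/2-z_+}$. Direct integration shows that the third central moment of $\xi$ is nonzero; it equals $-0.086\ldots$ For a small universal $c_3$, Taylor's formula gives
$$|\mathbb E\sin(c_3(Z-\mathbb EZ))|=e^{-c_3^2(1-\rho^2)/2}\,|\mathbb E\sin(c_3\rho(\xi-\mathbb E\xi))|\ge c|\rho|^3.$$
The same expectation vanishes under the Gaussian fit of $Z$. By Lemma 4.1 and the monotonicity of $\Delta$ under linear maps,
$$\Delta(P_E\Psi_{x_j})\ge ct^3-Ce^{-m/8}\ge c't^3.\qquad\square$$

**Corollary 5.2.** *Let $1\le k_n,m_n\le n$. Consider the models that satisfy (H1) with $r=n/2$ and (H2) with $LC_0/\sigma\le n^2$. Then $\sup_{x\in\mathcal X}\Delta(P_E\Psi_x)\to0$ in probability for every sequence of such models if and only if*
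$$k_n=o(n^{2/3})\qquad\text{and}\qquad m_n=o(n/\log n).$$
*The same holds with (H2) replaced by (H3), with $\eta\ge1/n$.*

**Proof.** Sufficiency follows from Theorem 4.3 with $s=\sqrt n$, since $\ell\lesssim\log n$. If the first condition fails, use Theorem 5.1(i) along a subsequence, with $X$ Gaussian and independent of $Y$. If the second fails, use Theorem 5.1(ii) along a subsequence. □

## 6. Concluding remarks

For the models of Corollary 5.2, the admissible dimension of the projection grows from $\log n/\log\log n$ in [1] to $o(n^{2/3})$, and that of the observation from $n^{0.99}$ to $o(n/\log n)$. Neither range can be enlarged. In particular, the logarithm produced by the covering argument is necessary, and the exponent $3/2$ in the last term of (17) is optimal.

We have not shown that the middle term of (17) is necessary. It is dominated by the other two once $m\ell+s\ge r^{2/3}$. Because of the restriction $s\ge r^{1/10}$, our bound also does not recover the average rate $1/n$ of [6,7] for $k=1$. Finally, our results concern the Gaussian approximation step of [1]; the accuracy of the sparse reconstruction is a separate question.

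Joint log-concavity holds for the state and the observation record of a linear system with independent log-concave initial state and noises. Theorem 4.3 thus applies to such filters whenever the joint law has a density and the conditional covariances have large effective rank. Nonlinear dynamics generally destroy log-concavity, and that case remains open.
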